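# A Short Proof of Weak Convergence for the Conditional Set-Indexed Empirical Process of Missing at Random Functional Ergodic Data, under Entropy and Bandwidth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the functional central limit theorem of Bouzebda, Souddi and Madani for the conditional set-indexed empirical process. We work in their framework of small ball, Markov-type and missing at random assumptions, and use their conditional centering. Tightness follows from one exponential inequality and one union bound, without truncation and without any uniform limit theorem. The published statement needs a correction, since its side conditions make it either vacuous or false, depending on how one formula is read. We prove its whole conclusion when the entropy exponent satisfies $\gamma<1$ and the bandwidth satisfies $n\phi(h_n)h_n^{2\beta}\to0$, where $\phi$ is the small ball function and $\beta$ is the Hölder exponent of the model. Two examples show that neither restriction can be relaxed in general. The bandwidth restriction is unnecessary when the conditional laws are dominated by a measure with a finite entropy integral.

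**Keywords:** conditional distribution; empirical process; entropy with inclusion; functional ergodic data; martingale; missing at random

**MSC:** 60F17; 60G42; 62G08; 62G20

## 1. Introduction

The central limit theory of set-indexed empirical processes begins with Dudley [1], who treated independent observations under an integral condition on the metric entropy with inclusion. Ossiander [2] extended it to classes of functions by adaptive truncation; see Refs. [3,4] for textbook accounts. Uniform limit theorems for martingale differences are given in Refs. [5–7]. Conditional empirical processes were studied in Ref. [8] for independent data, in Ref. [9] for strongly mixing data, and in Ref. [10] for nearest neighbor weights. For functional covariates, the kernel theory of Ref. [11] was carried over to ergodic sequences in Ref. [12] and to responses missing at random (MAR) in Ref. [13]. The set-indexed process was considered in Ref. [14] for functional ergodic data, and by Bouzebda, Souddi and Madani [15] under MAR.

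The main result of Ref. [15], its Theorem 3, asserts weak convergence to a Gaussian process with bounded, uniformly continuous paths. Its proof obtains tightness from the uniform central limit theorem of Ref. [7]. That theorem requires a finite uniform entropy integral, which does not follow from the assumed bound on the entropy with inclusion. Bracketing theorems for martingales, such as those of Ref. [6], offer another route, but they rest on the adaptive truncation argument.

The aim of this paper is to give a direct proof. The weighted empirical measure and its compensator are both positive measures, so the compensator can serve as the variance term in an exponential inequality. We apply this inequality along a chain of brackets, and stop at the last level at which it is available. Positivity then controls the remainder. The only limit theorems that we import are the scalar martingale central limit theorem and the usual criterion for weak convergence in $\ell^\infty$.

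The ingredients are classical. Chaining over sets with a monotone last step is due to Dudley [1], the exponential supermartingale is of Freedman's type [16], and the kernel computation follows Refs. [11,12]. A dominating measure is used for a similar purpose by Portier [10]. What we add is their combination into a short argument, which also measures the cost of observing responses whose law is not exactly the target law.

The statement in Ref. [15] cannot be proved in a nonvacuous form as printed. We replace its side conditions by an entropy condition and a bandwidth condition, and show by examples that both are needed.

Section 2 introduces the process and compares our assumptions with those of Ref. [15]. Section 3 states the results, and Section 3.1 explains the correction. Section 4 gives an application, and Section 5 concludes. All proofs are in Appendix A.

## 2. The Set-Indexed Conditional Empirical Process

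Let $(X_i,Y_i,\delta_i)_{i\ge1}$ take values in $\mathcal E\times\mathbb R^d\times\{0,1\}$, where $(\mathcal E,d_{\mathcal E})$ is a semi-metric space and $\delta_i=1$ when $Y_i$ is observed. Let $\mathfrak F_i$ be generated by the first $i$ triples, and put $\mathfrak G_{i-1}=\mathfrak F_{i-1}\vee\sigma(X_i)$. We write $\mu(\cdot\mid u)$ for the conditional law of the response given the covariate value $u$, and $\mu(g\mid u)$ for the corresponding integral of $g$.

Fix $x\in\mathcal E$ and a nonempty class $\mathcal C$ of Borel subsets of $\mathbb R^d$. For a kernel $K$, a bandwidth $h=h_n$ and a small ball function $\phi$, set

$$
\mu=\mu(\cdot\mid x),\quad N=n\phi(h),\quad D_i=d_{\mathcal E}(x,X_i),\quad \Delta_i=K(D_i/h),\quad w_i=\delta_i\Delta_i ,
$$

and $V_n=\{u:d_{\mathcal E}(x,u)\le h\}$. Define

$$
m_n(B)=\frac1N\sum_{i=1}^n w_i\mathbb 1_B(Y_i),\qquad 
\bar m_n(B)=\frac1N\sum_{i=1}^n \mathbb E\big(w_i\mathbb 1_B(Y_i)\mid\mathfrak F_{i-1}\big).
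$$

We use regular conditional distributions, so both are finite positive measures. Denote their total masses by $\|m_n\|$ and $\|\bar m_n\|$. The Nadaraya–Watson estimator and its centering are

$$
\mu_n=m_n/\|m_n\|,\qquad \bar\mu_n=\bar m_n/\|\bar m_n\|,
$$

with the value $\mu$ when the denominator vanishes. The process of interest is

$$
\nu_n(C)=\sqrt N\,\big(\mu_n(C)-\bar\mu_n(C)\big),\qquad C\in\mathcal C. \tag{1}
$$

Ref. [15] writes $\mathbb E\mu_n$ for the centering. The decomposition and definitions following its Theorem 1 identify this symbol with $\bar\mu_n$, and we keep that meaning.

### 2.1. Assumptions and Notation

For a finite Borel measure $Q$, let $\mathcal N(\varepsilon,\mathcal C,Q)$ be the least size of a family $\mathcal S\subset\mathcal C$ with the following property: every $C\in\mathcal C$ satisfies $L\subset C\subset U$ for some $L,U\in\mathcal S$ with $Q(U\setminus L)<\varepsilon$. Put

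$$
\rho_n=\sup\big\{\mu(U\setminus L\mid u)-Q(U\setminus L):\ u\in V_n,\ L,U\in\mathcal C,\ L\subset U\big\}\ \ge0 .
$$

**(C1)** We have $h\to0$ and $N\to\infty$. There are $f_1(x)>0$ and a function $\tau_0$ with $\tau_0(1)=1$ such that, for each $t\in(0,1]$,
$$
G_n(t):=\frac1N\sum_{i=1}^n\mathbb P(D_i\le th\mid\mathfrak F_{i-1})\xrightarrow{\ \mathbb P\ }f_1(x)\tau_0(t).
$$

**(C2)** The kernel satisfies $0\le K\le1$, vanishes outside $[0,1]$, and is nonincreasing and absolutely continuous on $[0,1]$. The constants
$$
M_j=K^j(1)-\int_0^1(K^j)'(t)\tau_0(t)\,dt,\qquad j=1,2,
$$
are positive.

**(C3)** For every $i$ and every Borel set $B$,
$$
\mathbb E(\delta_i\mathbb 1_B(Y_i)\mid\mathfrak G_{i-1})=\mathcal P(X_i)\,\mu(B\mid X_i)\quad\text{a.s.},
$$
where $\mathcal P$ is continuous at $x$ and $\mathcal P(x)>0$.

**(C4)** For all $C,C'\in\mathcal C$, the map $u\mapsto\mu(C\cap C'\mid u)$ is continuous at $x$.

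**(C5)** For some finite Borel measure $Q$,
$$
\int_0^1\sqrt{\log\mathcal N(t^2,\mathcal C,Q)}\,dt<\infty\qquad\text{and}\qquad\sqrt N\rho_n\to0 .
$$

### 2.2. Comments on the Assumptions

Conditions (C1)–(C4) are the parts of hypotheses (H1)–(H7) of Ref. [15] that we need. The positivity requirements are implicit in the limiting variance stated there.

For (C1), hypothesis (H1)(ii) gives, in the notation of Ref. [15],

$$
G_n(t)=\frac{\phi(th)}{\phi(h)}\left(\frac1n\sum_{i=1}^n f_{i,1}(x)+\frac1{n\phi(th)}\sum_{i=1}^n g_{i,x}(th)\right).
$$

This tends to $\tau_0(t)f_1(x)$ by (H1)(ii)–(iv), the remainder estimate being used along the bandwidth sequence as in that paper. Stationarity and ergodicity play no further role.

Condition (C2) follows from (H5) after multiplying $K$ by a constant, which changes neither (1) nor its limit. Condition (C3) is the joint form of MAR and (H3)(i), and is the form in which they are used in the proofs of Lemmas A2 and A3 of Ref. [15]. The Hölder hypothesis (H2) is stated there without restriction on the set. Read in this way it implies (C4), as well as

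$$
\sup_{C\in\mathcal C}|\mu(C\mid u)-\mu(C)|\le\eta_1\,d_{\mathcal E}(x,u)^\beta\quad\text{for $u$ near }x. \tag{2}
$$

The density hypothesis (H4) is not needed. The entropy hypothesis (H6) is

$$
\log\mathcal N(\varepsilon,\mathcal C,\mu)\le
\begin{cases}\log(A\varepsilon^{-r}),&\gamma=0,\\ A\varepsilon^{-\gamma},&\gamma>0,\end{cases}
\qquad 0<\varepsilon\le1, \tag{3}
$$

where we have restored the exponent $-r$. Condition (C5) replaces (H6) and all the side conditions of Theorem 3 of Ref. [15].

## 3. Main Results

Suprema over $\mathcal C$ and weak convergence in $\ell^\infty(\mathcal C)$ are understood in the sense of outer probability $\mathbb P^*$. Put

$$
\kappa=\frac{M_2}{\mathcal P(x)M_1^2f_1(x)},\qquad \Sigma(C,C')=\kappa\,\big(\mu(C\cap C')-\mu(C)\mu(C')\big). \tag{4}
$$

**Theorem 1** (Uniform consistency). *Assume (C1)–(C4), and that $\mathcal N(\varepsilon,\mathcal C,\mu)<\infty$ for every $\varepsilon>0$. Then $\sup_{C\in\mathcal C}|\mu_n(C)-\mu(C)|$ and $\sup_{C\in\mathcal C}|\bar\mu_n(C)-\mu(C)|$ tend to zero in probability.*

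**Theorem 2** (Asymptotic normality). *Assume (C1)–(C4). The finite-dimensional distributions of $\nu_n$ converge to centered normal laws with covariance $\Sigma$.*

**Theorem 3** (Weak convergence). *Assume (C1)–(C5). Then $\nu_n$ converges in law in $\ell^\infty(\mathcal C)$ to a tight centered Gaussian process with covariance $\Sigma$. This process has a version whose paths are bounded and uniformly continuous for the semi-metric $\|\mathbb 1_C-\mathbb 1_{C'}\|_{L_2(\mu)}$.*

**Corollary 1.** *Under (C1)–(C4), the conclusion of Theorem 3 holds in each of the following cases.*

*(a) Conditions (2) and (3) hold with $0\le\gamma<1$, and $n\phi(h_n)h_n^{2\beta}\to0$. In this case $\sqrt N(\mu_n-\mu)$ has the same limit.*

*(b) We have $\mu(\cdot\mid u)\le Q$ for all $u$ near $x$, where $Q$ is a finite measure for which the integral in (C5) is finite. No further condition on the bandwidth is required.*

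**Remark 1.** Part (a) is the corrected form of Theorem 3 of Ref. [15]. Its bandwidth condition is the one already imposed in Corollary 1 of that paper.

**Remark 2.** A route to martingale limit theorems that avoids chaining is proposed in the preprint [17]. We do not rely on it. Its Lemma 1.7, applied to the $2^n$ martingales $n^{-1/2}\sum_{i\le n}\pm\epsilon_i$ built from independent random signs $\epsilon_i$, would give $\log(1+n)\le1$.

### 3.1. The Entropy and Bandwidth Conditions

**Proposition 1.** *There are models with independent, identically distributed and fully observed data, satisfying (H1)–(H5) of Ref. [15] and (C2)–(C4), with the following properties.*

*(i) For any given $\beta>0$, there is such a model in which (2) holds, $\mathcal C$ is countable and $\mathcal N(\varepsilon,\mathcal C,\mu)\le2$ for all $\varepsilon>0$. The conclusion of Theorem 3 fails in it whenever $h_n\to0$, $n\phi(h_n)\to\infty$ and $n\phi(h_n)h_n^{2\beta}\not\to0$.*

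*(ii) There is such a model in which $Y$ is independent of $X$, $\mathcal C$ is countable and (3) holds for every $\gamma\ge1$. No centered Gaussian process with covariance $\Sigma$ has $L_2(\mu)$-continuous paths on this class.*

We can now explain why the printed statement has to be changed. Theorem 3 of Ref. [15] allows every $\gamma\ge0$, and requires $n\phi(h_n)\le\Lambda_\gamma(\sigma^2,n)^2$ for fixed $\sigma^2$.

For $\gamma=0$, the right side does not depend on $n$, so this requirement contradicts $n\phi(h_n)\to\infty$. For $\gamma>0$, the quantity $\Lambda_\gamma$ is the larger of a constant and an expression printed as $n\phi(h_n)^{q}$, where $q=(3\gamma-1)/(6\gamma+2)<1/2$. There are two readings.

- If the exponent applies to the product $n\phi(h_n)$, the requirement again contradicts $n\phi(h_n)\to\infty$.
- If it applies to $\phi(h_n)$ alone, the requirement holds automatically for large $n$. The other side conditions then hold in the examples of Proposition 1 with $\beta=1$, $\phi(h)=h$, $h_n=n^{-1/4}$, $0<\sigma^2<1$ and the auxiliary class $\mathcal C_\sigma=\{\emptyset\}$. The conclusion fails in these examples.

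The printed statement is therefore vacuous or false, and Proposition 1 shows that neither restriction in Corollary 1(a) can be relaxed in general.

## 4. Application to Confidence Bands

Let $d=1$, and let $F_n$ and $F$ be the distribution functions of $\mu_n$ and $\mu$. Let $\mathcal C$ consist of the half-lines $(-\infty,z]$ together with $\emptyset$ and $\mathbb R$. Put $\widehat N=(\sum_i w_i)^2/\sum_i w_i^2$, with $0/0=0$.

**Corollary 2.** *Assume (C1)–(C3) and (2). If $F$ is continuous and $n\phi(h_n)h_n^{2\beta}\to0$, then*

$$
\sqrt{\widehat N}\,\sup_{z\in\mathbb R}|F_n(z)-F(z)|\xrightarrow{\ \mathcal D\ }\sup_{0\le t\le1}|\mathbb B(t)|,
$$

*where $\mathbb B$ is a standard Brownian bridge.*

If $c_\alpha$ is the upper $\alpha$-quantile of the Kolmogorov law, the band $F_n\pm c_\alpha/\sqrt{\widehat N}$ thus has asymptotic coverage $1-\alpha$. It requires no estimate of $\phi$, $\tau_0$, $f_1$ or $\mathcal P$.

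## 5. Concluding Remarks

The tightness argument uses two features of the model: the weights are adapted and lie in $[0,1]$, and the compensator gives small mass to small brackets. The kernel and the small ball probabilities serve only to identify the limit. Our results concern a fixed point $x$ and a deterministic bandwidth. Condition (C5) is sufficient, and we do not claim that it is necessary for each individual class.

## Appendix A

We use two published results.

**Martingale central limit theorem** ([18], Corollary 3.1). Let $\xi_{n,i}$, $1\le i\le n$, be martingale differences for $(\mathfrak F_i)$, bounded in absolute value by constants tending to zero. If $\sum_i\mathbb E(\xi_{n,i}^2\mid\mathfrak F_{i-1})$ tends in probability to a constant $v$, then $\sum_i\xi_{n,i}$ converges in law to the centered normal law with variance $v$.

**Weak convergence criterion** ([4], Theorem 18.14 and Lemma 18.15). Suppose that the finite-dimensional distributions of a sequence of bounded processes on a set $T$ converge. Suppose also that, for all $\varepsilon,\eta>0$, there is a finite partition of $T$ such that the largest oscillation on a cell exceeds $\varepsilon$ with outer probability at most $\eta$ for all large $n$. Then the sequence converges in $\ell^\infty(T)$ to a tight limit. If the limit is centered Gaussian, it has a version that is uniformly continuous for its standard deviation semi-metric.

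Put $Z_n=\sqrt N(m_n-\bar m_n)$. When both total masses are positive,

$$
\|\bar m_n\|\,\nu_n(C)=Z_n(C)-\mu_n(C)Z_n(\mathbb R^d). \tag{5}
$$

Conditioning first on $\mathfrak G_{i-1}$ and using (C3), we have for bounded Borel $g$ and $j=1,2$

$$
\mathbb E\big(w_i^jg(Y_i)\mid\mathfrak F_{i-1}\big)=\mathbb E\big(\Delta_i^j\,\mathcal P(X_i)\,\mu(g\mid X_i)\mid\mathfrak F_{i-1}\big). \tag{6}
$$

Recall that $\Delta_i=0$ unless $X_i\in V_n$.

**Lemma A1.** *Assume (C1)–(C3). If $g$ is bounded and $u\mapsto\mu(g\mid u)$ is continuous at $x$, then for $j=1,2$,*

$$
\frac1N\sum_{i=1}^n\mathbb E\big(w_i^jg(Y_i)\mid\mathfrak F_{i-1}\big)\xrightarrow{\ \mathbb P\ }\mathcal P(x)f_1(x)M_j\,\mu(g).
$$

**Proof of Lemma A1.** Since $\Delta_i^j=K^j(1)\mathbb 1_{\{D_i\le h\}}-\int_0^1(K^j)'(t)\mathbb 1_{\{D_i\le th\}}\,dt$, we have

$$
\frac1N\sum_{i=1}^n\mathbb E(\Delta_i^j\mid\mathfrak F_{i-1})=K^j(1)G_n(1)-\int_0^1(K^j)'(t)G_n(t)\,dt\xrightarrow{\ \mathbb P\ }f_1(x)M_j .
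$$

The limit follows by dominated convergence on the events $\{G_n(1)\le f_1(x)+1\}$, whose probabilities tend to one, because $0\le G_n(t)\le G_n(1)$. Now use (6), noting that $\mathcal P(u)\mu(g\mid u)\to\mathcal P(x)\mu(g)$ uniformly over $u\in V_n$. □

**Lemma A2.** *Assume (C2). For every Borel set $B$, every $0<\lambda\le\sqrt N$ and every $t>0$,*

$$
\mathbb P\big(|Z_n(B)|>\lambda\,\bar m_n(B)+t/\lambda\big)\le2e^{-t}.
$$

**Proof of Lemma A2.** Let $\xi_i=w_i\mathbb 1_B(Y_i)\in[0,1]$, $p_i=\mathbb E(\xi_i\mid\mathfrak F_{i-1})$ and $s=\pm\lambda/\sqrt N$. As $|s|\le1$,

$$
e^{s\xi_i}\le1+s\xi_i+s^2\xi_i^2\le1+(s+s^2)\xi_i .
$$

Hence $\mathbb E(e^{s\xi_i}\mid\mathfrak F_{i-1})\le e^{(s+s^2)p_i}$. Successive conditioning gives

$$
\mathbb E\exp\big(\pm\lambda Z_n(B)-\lambda^2\bar m_n(B)\big)=\mathbb E\exp\Big(\sum_{i=1}^n\big[s\xi_i-(s+s^2)p_i\big]\Big)\le1 .
$$

Apply Markov's inequality for each sign. □

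Under (C1)–(C4), Lemma A1 and Lemma A2 with $\lambda=1$ give, for each Borel set $B$ and each $C\in\mathcal C$,

$$
Z_n(B)=O_{\mathbb P}(1),\qquad \|m_n\|,\ \|\bar m_n\|\xrightarrow{\ \mathbb P\ }\theta,\qquad \mu_n(C),\ \bar\mu_n(C)\xrightarrow{\ \mathbb P\ }\mu(C), \tag{7}
$$

where $\theta=\mathcal P(x)f_1(x)M_1>0$. In particular, (5) holds with probability tending to one.

**Proof of Theorem 1.** For a probability measure $\mu'$ and sets $L\subset C\subset U$,

$$
|\mu'(C)-\mu(C)|\le\max_{B\in\{L,U\}}|\mu'(B)-\mu(B)|+\mu(U\setminus L). \tag{8}
$$

Take $\mu'=\mu_n$ or $\mu'=\bar\mu_n$, with $L,U$ in a finite family realizing $\mathcal N(\varepsilon,\mathcal C,\mu)$. Use (7) and let $\varepsilon\to0$. □

**Proof of Theorem 2.** Let $g=\sum_rc_r(\mathbb 1_{C_r}-\mu(C_r))$ be a finite sum with $C_r\in\mathcal C$. By (5) and (7),

$$
\|\bar m_n\|\sum_rc_r\nu_n(C_r)=\frac1{\sqrt N}\sum_{i=1}^n\Big(w_ig(Y_i)-\mathbb E\big(w_ig(Y_i)\mid\mathfrak F_{i-1}\big)\Big)+o_{\mathbb P}(1).
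$$

The martingale differences on the right are bounded by $2\|g\|_\infty/\sqrt N$. Their conditional variances sum to

$$
\frac1N\sum_{i=1}^n\mathbb E\big(w_i^2g^2(Y_i)\mid\mathfrak F_{i-1}\big)-\frac1N\sum_{i=1}^n\big[\mathbb E\big(w_ig(Y_i)\mid\mathfrak F_{i-1}\big)\big]^2 .
$$

The first term tends to $\mathcal P(x)f_1(x)M_2\,\mu(g^2)$ by (C4) and Lemma A1. Since $\mu(g)=0$, we have $\epsilon_n:=\sup_{u\in V_n}|\mu(g\mid u)|\to0$. By (6) and $w_i\le1$, the second term is at most $\epsilon_n^2\|\bar m_n\|$, which tends to zero in probability.

The martingale central limit theorem and (7) show that $\sum_rc_r\nu_n(C_r)$ is asymptotically centered normal with variance $\kappa\mu(g^2)$. The Cramér–Wold device completes the proof. □

We turn to tightness. For $k\ge1$, let $\mathcal S_k$ realize $\mathcal N_k=\mathcal N(2^{-k},\mathcal C,Q)$. For each $C\in\mathcal C$, fix $L_k=L_k(C)$ and $U_k=U_k(C)$ in $\mathcal S_k$ with $L_k\subset C\subset U_k$ and $Q(U_k\setminus L_k)<2^{-k}$. Put

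$$
H_k=k+\log(4\mathcal N_{k+1}^2),\qquad a_k=\sqrt{2^{-k}H_k},\qquad\lambda_k=\sqrt{2^kH_k}.
$$

Since $\mathcal N$ is monotone in $\varepsilon$, we have $\lambda_{k+1}\ge\sqrt2\,\lambda_k$. Comparison with the integral in (C5) gives $\sum_ka_k<\infty$.

**Lemma A3.** *Assume (C2), (C3), and that the integral in (C5) is finite. If $\lambda_j\le\sqrt N$, then on an event of probability at least $1-4e^{-j}$,*

$$
\sup_{C\in\mathcal C}|Z_n(C)-Z_n(L_j(C))|\le(1+\|\bar m_n\|)\Big(2\sum_{k\ge j}a_k+9\sqrt N\rho_n\Big).
$$

**Proof of Lemma A3.** Write $R=1+\|\bar m_n\|$, and let $\ell\ge j$ be the last index with $\lambda_\ell\le\sqrt N$. Then

$$
\sum_{k\le\ell}\lambda_k\le4\sqrt N,\qquad 2^{-\ell}\sqrt N<2^{-\ell}\lambda_{\ell+1}=2a_{\ell+1}. \tag{9}
$$

Let $\mathcal D_k$ consist of the differences of two sets from $\mathcal S_k\cup\mathcal S_{k+1}$. It has at most $4\mathcal N_{k+1}^2=e^{H_k-k}$ members. Apply Lemma A2 to each of them with $\lambda=\lambda_k$ and $t=H_k$. Outside an event of probability at most $\sum_{k\ge j}2e^{-k}\le4e^{-j}$,

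$$
|Z_n(B)|\le\lambda_k\bar m_n(B)+a_k\qquad\text{for all }B\in\mathcal D_k,\ j\le k\le\ell. \tag{10}
$$

By (6) and the definition of $\rho_n$, almost surely

$$
\bar m_n(U_k\setminus L_k)\le\|\bar m_n\|(2^{-k}+\rho_n)\qquad\text{for all $k$ and all }C, \tag{11}
$$

since only countably many sets are involved. The rest of the argument is deterministic.

Fix $C$, and let $j\le k\le\ell$. The three sets

$$
U_k\setminus L_k,\qquad L_{k+1}\setminus L_k\subset U_k\setminus L_k,\qquad L_k\setminus L_{k+1}\subset U_{k+1}\setminus L_{k+1}
$$

belong to $\mathcal D_k$. By (10) and (11), each of them satisfies $|Z_n(\cdot)|\le b_k:=R(a_k+\lambda_k\rho_n)$. Therefore

$$
|Z_n(L_{k+1})-Z_n(L_k)|=|Z_n(L_{k+1}\setminus L_k)-Z_n(L_k\setminus L_{k+1})|\le2b_k .
$$

At the last level, $C\setminus L_\ell$ is contained in $B=U_\ell\setminus L_\ell$. Positivity of $m_n$ and $\bar m_n$ gives

$$
-\sqrt N\,\bar m_n(B)\le Z_n(C\setminus L_\ell)\le\sqrt N\,m_n(B)=Z_n(B)+\sqrt N\,\bar m_n(B).
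$$

By (9) and (11), it follows that

$$
|Z_n(C)-Z_n(L_\ell)|\le b_\ell+R\,(2a_{\ell+1}+\sqrt N\rho_n).
$$

Add the bounds $2b_k$ for $j\le k<\ell$, and use the first inequality in (9). □

**Proof of Theorem 3.** Since $x\in V_n$ and $\rho_n\to0$, we have $\mu(U\setminus L)\le Q(U\setminus L)$ whenever $L\subset U$ belong to $\mathcal C$. Thus Theorem 1 applies.

Partition $\mathcal C$ into finitely many cells according to the value of $L_j(C)$. If $C$ and $C'$ lie in the same cell, then $|\mu(C)-\mu(C')|\le2^{-j}$. For large $n$, identity (5) and Lemma A3 give

$$
\|\bar m_n\|\,|\nu_n(C)-\nu_n(C')|\le2(1+\|\bar m_n\|)\Big(2\sum_{k\ge j}a_k+9\sqrt N\rho_n\Big)+\Big(2^{-j}+2\sup_{\mathcal C}|\mu_n-\mu|\Big)|Z_n(\mathbb R^d)|
$$

for all such pairs, on an event of probability at least $1-4e^{-j}-o(1)$.

Let $n\to\infty$ and then $j\to\infty$. By (7), (C5) and Theorem 1, the partition condition of the weak convergence criterion holds. Theorem 2 identifies the limit. Its standard deviation semi-metric is at most $\sqrt\kappa\,\|\mathbb 1_C-\mathbb 1_{C'}\|_{L_2(\mu)}$, which gives the assertion on paths. □

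**Proof of Corollary 1.** In case (b), $\rho_n=0$ for large $n$.

In case (a), take $Q=\mu$. The entropy integral is finite because $\gamma<1$. Since $\mu(U\setminus L\mid u)=\mu(U\mid u)-\mu(L\mid u)$ for $L\subset U$, condition (2) gives $\rho_n\le2\eta_1h^\beta$ for large $n$. Hence (C5) holds.

Moreover, (2) and (6) give $|\bar\mu_n-\mu|\le\eta_1h^\beta$ almost surely on the countable family $\bigcup_k\mathcal S_k$. By (8), this bound extends to $\mathcal C$. Thus $\sqrt N\sup_{\mathcal C}|\bar\mu_n-\mu|\to0$. □

**Proof of Proposition 1.** For $b\ge1$, let $\mathcal E=[0,1]$ with the metric $d_{\mathcal E}(u,v)=|u-v|^{1/b}$. Take $x=0$, $X$ uniform, $\delta\equiv1$, and $K(t)=1-t/2$ on $[0,1]$. Then $\phi(h)=h^b$, $f_1(0)=1$ and $\tau_0(t)=t^b$.

Let $p(y)=6y(1-y)\mathbb 1_{[0,1]}(y)$. In both examples the data are independent, the conditional densities are uniformly Lipschitz, and the conditional laws are Hölder continuous in total variation. The stated hypotheses therefore hold.

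*(i)* Take $b=\max(\beta,1)$. Given $X=u$, let $Y$ have density

$$
(1-u^{\beta/b})\,p(y)+u^{\beta/b}\,p(y-2).
$$

Then $|\mu(B\mid u)-\mu(B\mid v)|\le d_{\mathcal E}(u,v)^\beta$ for every Borel set $B$. Let $\mathcal C$ consist of the finite, possibly empty, unions of closed subintervals of $J=[2,3]$ with rational endpoints. As $\mu(J)=0$, the sets $\emptyset$ and $J$ bracket the whole class, and $\Sigma=0$. The conclusion of Theorem 3 would thus force $\sup_{\mathcal C}|\nu_n|\to0$ in probability.

For $h\le1$, the measure $\bar\mu_n$ has a density, and $\bar\mu_n(J)=ch^\beta$ with

$$
c=\int_0^1t^{\beta+b-1}K(t)\,dt\Big/\int_0^1t^{b-1}K(t)\,dt>0 .
$$

Covering the observations in $J$ by arbitrarily short intervals gives

$$
\sup_{C\in\mathcal C}\nu_n(C)\ge\sqrt N\mu_n(J)=\nu_n(J)+c\sqrt Nh^\beta .
$$

Hence $2\sup_{\mathcal C}|\nu_n|\ge c\sqrt Nh^\beta$, which proves (i).

*(ii)* Failure at the exponent $\gamma=1$ is a classical phenomenon [19]; we give an explicit example. Take $b=1$, and let $Y$ have density $p$ independently of $X$. Split $[0,1)$ into consecutive intervals $I_k$ with $\mu(I_k)=2^{-k}$, $k\ge1$. Split each $I_k$ into $2^k$ subintervals of mass $4^{-k}$. Let $\mathcal C_k$ consist of all unions of these subintervals of $I_k$, including $\emptyset$. Let $\mathcal C$ consist of all the $\mathcal C_k$ and the tails $T_k=\bigcup_{i>k}I_i$, $k\ge1$.

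Suppose that $2^{-k}<\varepsilon\le2^{1-k}$. Every member of $\mathcal C$ outside $\mathcal C_1\cup\dots\cup\mathcal C_k\cup\{T_1,\dots,T_k\}$ lies between $\emptyset$ and $T_k$. Therefore

$$
\log\mathcal N(\varepsilon,\mathcal C,\mu)\le\log\big(k(2^{2^k}+1)\big)\le4/\varepsilon .
$$

A centered Gaussian process with covariance $\Sigma$ has the finite-dimensional laws of $\sqrt\kappa\,(W(C)-\mu(C)W(\mathbb R))$, where $W$ is Gaussian white noise with intensity $\mu$. Now $\max_{\mathcal C_k}W$ is the sum of the positive parts of $2^k$ independent centered normal variables of variance $4^{-k}$. It tends in probability to $(2\pi)^{-1/2}$, while $\max_{\mathcal C_k}\mu=2^{-k}\to0$.

For every version of the process, the maximum over $\mathcal C_k$ thus tends in probability to $\sqrt{\kappa/(2\pi)}>0$. Continuity at $\emptyset$ would force it to tend to zero. □

**Proof of Corollary 2.** The class is closed under intersection, so (2) implies (C4). Quantiles of $F$ provide brackets that give (3) with $\gamma=0$. By Corollary 1(a), $\sqrt N(F_n-F)$ converges in law to $\sqrt\kappa\,\mathbb B\circ F$.

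The proof of Lemma A2 applies equally to the weights $w_i^2$. Together with Lemma A1, this gives $N^{-1}\sum_iw_i^2\to\mathcal P(x)f_1(x)M_2$ in probability. By (7), $\widehat N/N\to1/\kappa$ in probability. The result follows from Slutsky's lemma, the continuous mapping theorem and the continuity of $F$. □
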